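# Oracle early stopping and sharp ensemble sizes for ensemble Kalman–Bucy inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman–Bucy inversion recovers a signal from indirect noisy data by moving a cloud of particles, and its stopping time sets the scale of a Gaussian prior. We give a residual-based stopping rule for mildly ill-posed linear problems in white noise that uses neither the noise level nor any smoothness index. For every signal, its mean squared error matches the expected smallest error along the whole trajectory, up to a constant factor and a parametric remainder. The prior covariance need not commute with the forward operator, and the particles may be independent prior draws. We find the exact order of the worst-case error over Sobolev balls in terms of the noise level and the ensemble size. This gives a necessary and sufficient ensemble size for the minimax rate. We also determine the exact rate of the discrepancy principle studied by Tienstra and Reich. It is faster than their bound, but stops improving at $n^{-1/2}$.

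## 1 Introduction

The scale of a Gaussian prior decides how strongly a Bayesian inverse problem is regularised, and the right scale depends on the unknown signal [18]. Tienstra and Reich [28] identified this scale with the time variable of the ensemble Kalman–Bucy filter (EnKBF) and selected it by statistical early stopping [2, 3]. Their theorem gives a rate that is optimal for a transformed parameter, over a limited range of smoothness, when the prior is diagonal in the singular basis of the forward operator. In practice that basis is rarely available and the particles are simply drawn from the prior. We analyse the filter in this situation and determine, up to constants, the best that any stopping rule can achieve.

### 1.1 Problem formulation

Let $G:H_1\to H_2$ be a known, injective, compact operator between real separable Hilbert spaces of infinite dimension. We observe

$$Y=G\theta^\dagger+\delta\,\Xi,\qquad \delta=n^{-1/2},$$

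where $\Xi$ is Gaussian white noise and the real number $n\ge1$ is unknown. The EnKBF [1, 28] with $J=D+1$ particles is

$$\frac{d\Theta_t^{(j)}}{dt}=\Sigma_tG^*\Big\{Y-\tfrac12G\big(\Theta_t^{(j)}+\widehat\theta_t\big)\Big\},\qquad j=1,\dots,J. \tag{1.1}$$

Here $\widehat\theta_t$ is the ensemble mean and $\Sigma_t=D^{-1}\sum_j(\Theta_t^{(j)}-\widehat\theta_t)^{\otimes2}$. The initial ensemble is independent of $\Xi$, has mean zero, and has covariance $\Sigma_0=XX^*$ for an injective $X:\mathbb R^D\to H_1$. Given a prior covariance $C_0$, we consider two constructions.

* In the **truncated ensemble**, $\Sigma_0$ is the spectral truncation of $C_0$ to rank $D$, as in [28].
* The **sampled ensemble** consists of $J$ independent draws from $\mathcal N(0,C_0)$, with their sample mean subtracted.

Put $F=GX$. Let $\mu_1\ge\dots\ge\mu_D>0$ be the eigenvalues of $F^*F$, with orthonormal eigenvectors $e_i$, and define

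$$\phi_i=\mu_i^{-1/2}Xe_i,\qquad u_i=G\phi_i,\qquad y_i=\langle Y,u_i\rangle,\qquad h_i(t)=\frac{t\mu_i}{1+t\mu_i}.$$

The $u_i$ are orthonormal. The $\phi_i$ are in general not orthogonal. We record the standard solution of (1.1).

**Proposition 1.1.** *For $t\ge0$ we have $\Sigma_t=X(I+tF^*F)^{-1}X^*$ and*

$$\widehat\theta_t=t\Sigma_tG^*Y=\sum_{i\le D}h_i(t)y_i\phi_i,\qquad t\Sigma_t=\sum_{i\le D}h_i(t)\,\phi_i\otimes\phi_i .$$

*The posterior for the prior $\mathcal N(0,\delta^2t\Sigma_0)$ is $\mathcal N(\widehat\theta_t,\delta^2t\Sigma_t)$.*

*Proof.* The particles stay in the range of $X$. Equation (1.1) gives $\dot\Sigma_t=-\Sigma_tG^*G\Sigma_t$ and $\frac{d}{dt}\widehat\theta_t=\Sigma_tG^*(Y-G\widehat\theta_t)$, and the stated expressions solve these equations. The last claim is Gaussian conjugacy in $\mathbb R^D$. ∎

The discrepancy principle with threshold $\kappa>0$ stops at

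$$t_{\rm dp}=\inf\{t\ge0:R_t\le\kappa\},\qquad R_t=\sum_{i\le D}\langle Y-G\widehat\theta_t,u_i\rangle^2. \tag{1.2}$$

Our rule weights each residual coordinate by the squared size of the change in $\theta$ needed to produce it. Set

$$a_i=\|\phi_i\|^2,\qquad A_j=\sum_{i\le j}a_i,\qquad S_t=t\operatorname{tr}\Sigma_t=\sum_{i\le D} a_ih_i(t).$$

Extend $u_1,\dots,u_D$ to an orthonormal system $u_1,\dots,u_{2D}$ in any measurable way that does not use $Y$, and put $\widehat\delta^2=D^{-1}\sum_{D<i\le2D}\langle Y,u_i\rangle^2$.

**Definition 1.1.** The stopping time $\widehat t$ is the smallest $t\ge0$ such that

$$\sum_{i\le j}a_i\langle Y-G\widehat\theta_t,u_i\rangle^2\le8\,\widehat\delta^2\,(A_j+S_t)\qquad\text{for all }j=1,\dots,D. \tag{1.3}$$

The stopped posterior is $\widehat\Pi=\mathcal N(\widehat\theta_{\widehat t},\,\widehat\delta^2\,\widehat t\,\Sigma_{\widehat t})$.

Since $\langle Y-G\widehat\theta_t,u_i\rangle=(1-h_i(t))y_i$, the left side of (1.3) decreases continuously to zero while the right side increases. Hence $\widehat t$ is almost surely well defined. We control the error of the mean and the posterior spread together through

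$$\mathcal L(\theta^\dagger)=\int\|\theta-\theta^\dagger\|^2\,\widehat\Pi(d\theta)=\|\widehat\theta_{\widehat t}-\theta^\dagger\|^2+\widehat\delta^2S_{\widehat t}.$$

### 1.2 Previous work on early stopping and finite ensembles

Tienstra and Reich [28, Theorem 2.1] assume that $G^*G$ and $C_0$ have common eigenvectors, with eigenvalues of order $i^{-2p}$ and $i^{-2\alpha-1}$. They truncate at $D\asymp n^{1/(2p+1)}$ and use (1.2). If $C_0^{-1/2}\theta^\dagger$ has Sobolev smoothness $\beta$, then $\theta^\dagger$ has smoothness $s=\beta+\alpha+1/2$, and their bound on the mean squared error is

$$\delta^{4\beta/(2\beta+2p+2\alpha+2)}=n^{-(2s-2\alpha-1)/(2s+2p+1)}. \tag{1.4}$$

(Their theorem displays this power with $1/n$ in place of $\delta$. We quote what their bias and variance bounds give, since the displayed power would contradict the minimax lower bound for $\beta>\alpha+1/2$.) As they note, this is slower than the minimax rate $n^{-2s/(2s+2p+1)}$ for $\theta^\dagger$. Their hypothesis $\delta^{-2/(2s+2p+1)}\ge\sqrt D$ also confines the result to $s\le p+1/2$. The method was carried over to semilinear equations in [27].

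The restriction comes from the fluctuations of $R_t$, which are of order $\delta^2\sqrt D$, as shown by Blanchard, Hoffmann and Reiß [2, 3]. Several remedies are known for estimators that are diagonal in the singular basis. These include a second selection step [3] and smoothed residuals [25]. Jahn [11, 12] tests the residual at many discretisation levels and obtains bounds in probability, also without the noise level [13]. Jin and Mathé [16] prove an oracle inequality for self-similar signals with a logarithmic loss, and Li and Werner [20] avoid such a loss with a Lepskii-type rule. Minimising a risk estimate gives oracle inequalities with sharp constants [4, 7], which extend to unknown noise [8]. In the diagonal model those constants are better than ours. The idea of testing at all levels $j$ in (1.3) comes from Jahn's work and Lepskii's method.

On the Bayesian side, the scale is chosen by marginal likelihood in [26]. Adaptive contraction rates without a common eigenbasis appear in [9, 15], for exact posteriors. The link condition we assume, and its combination with the Heinz inequality, go back to Natterer [21].

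Parzer and Scherzer [23] give sufficient ensemble sizes under deterministic noise. The closest statistical results concern the prediction error of random feature regression. Rudi and Rosasco [24] bound the number of features needed. Defilippis, Loureiro and Misiakiewicz [6] find the sharp number for a regularisation parameter fixed in advance, and our bias bound (3.3) has the same shape as theirs. Nguyen and Mücke [22] obtain adaptive rates from a multiscale discrepancy principle, for known noise variance and targets in the reproducing kernel space. These works do not bound the reconstruction error of an inverse problem in white noise.

### 1.3 Main contributions and paper outline

We replace the common eigenbasis by a link condition. Put $\bar s=2\alpha+p+1$ in general, and $\bar s=2\alpha+2p+1$ when there is a common eigenbasis. The latter is the full range in which [18] reach the minimax rate with a scale tuned to $s$.

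1. **An oracle inequality for every signal** (Theorem 2.1 and Proposition 3.1). We prove
$$\mathbb E\,\mathcal L(\theta^\dagger)\le C\Big(\mathbb E\inf_{t\ge0}\|\widehat\theta_t-\theta^\dagger\|^2+\frac1n\Big).$$
The infimum is inside the expectation, so the competitor may use both $Y$ and $\theta^\dagger$. This holds for the truncated ensemble, and for all sampled ensembles outside one event of probability at most $4e^{-D/32}$.

2. **The minimax rate for $\theta^\dagger$ itself** (Theorem 2.2). With the ensemble of [28], the rule attains $n^{-2s/(2s+2p+1)}$ for all $0<s\le\bar s$. The condition involving $\sqrt D$ is not needed.

3. **The exact cost of sampling** (Theorem 3.1 and Corollary 3.1). With a sampled ensemble and $0<s\le\bar s$, the worst-case error has order
$$n^{-\frac{2s}{2s+2p+1}}+J^{-\min\{2s,\,2\alpha+1\}}+n^{-\frac{2\alpha}{2\alpha+2p+1}}J^{-\frac{2p+1}{2\alpha+2p+1}},$$
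and no stopping rule does better. The minimax rate is attained if and only if $J\gtrsim n^{\max\{1,\,2(s-\alpha)\}/(2s+2p+1)}$.

4. **The exact rate of the discrepancy principle** (Theorem 2.3). The estimator of [28] has worst-case error of order $n^{-\min\{2s/(2s+2p+1),\,1/2\}}$ for every $s>0$. For $s>p+1/2$, no deterministic threshold makes it minimax.

The main new ingredient is that the vectors $\phi_i/\|\phi_i\|$ of a sampled ensemble form a Riesz sequence with bounds independent of $J$ (Propositions 2.1 and 3.1). This covers all $D$ directions, including those in which $\Sigma_0$ approximates $C_0$ poorly.

Section 2 treats a deterministic class of ensembles and Section 3 treats sampled ones. Section 4 describes the computation, and Section 5 concludes. The standard results we use are stated in the Appendix.

### 1.4 Further notation

We write $\|\cdot\|$ for Hilbert space and operator norms and $|\cdot|$ for the Euclidean norm. Let $(v_i)$ be an orthonormal eigenbasis of $C_0$, and put $x_i=\langle x,v_i\rangle$ and $\|x\|_s^2=\sum_ii^{2s}x_i^2$. The unit Sobolev ball is $\mathcal S^s=\{x:\|x\|_s\le1\}$. The orthogonal projection onto the span of $v_1,\dots,v_k$ is $P_k$, and $P_k^\perp=I-P_k$. The letter $k$ always denotes a positive integer.

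Constants in $\lesssim$ and $\asymp$ depend only on $p$, $\alpha$, the constants in the hypotheses, and $s$ where it appears. They never depend on $n$, $D$ or $\theta^\dagger$.

## 2 Theoretical results on adaptive estimation

### 2.1 Structural assumptions

The following is in force throughout.

**Assumption 2.1.** For some $\alpha,p>0$ we have $C_0v_i=\lambda_iv_i$ with $\lambda_i\asymp i^{-2\alpha-1}$, and $\|Gx\|\asymp\|x\|_{-p}$ for all $x\in H_1$.

We call the problem *diagonal* if the $v_i$ are also eigenvectors of $G^*G$. Put

$$r=\alpha+\tfrac12,\qquad q=2r+2p.$$

Thus $\bar s=q$ for diagonal problems and $\bar s=2r+p$ otherwise. Assumption 2.1 implies

$$\|P_kx\|\lesssim k^p\|Gx\|,\qquad\|GP_k^\perp x\|\lesssim k^{-p}\|P_k^\perp x\|. \tag{2.1}$$

**Definition 2.1.** An ensemble is *regular*, with constant $K\ge1$, if there is an integer $d\in[D/K,D]$ such that:

* **(E1)** the $d\times D$ matrix $M_1:w\mapsto(i^r\langle Xw,v_i\rangle)_{i\le d}$ has its $d$ singular values in $[1/K,K]$;
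* **(E2)** $\|P_d^\perp Xw\|\le KD^{-r}|w|$ for all $w\in\mathbb R^D$;
* **(E3)** $\|Xw\|_{-a}\ge K^{-1}D^{-r-a}|w|$ for all $w\in\mathbb R^D$ and $a\in\{0,p\}$.

The truncated ensemble has $Xw=\sum_{i\le D}\lambda_i^{1/2}w_iv_i$ and is regular with $d=D$. Unless stated otherwise, the ensemble in this section is fixed and regular.

### 2.2 Theoretical results

We first reduce the loss to a weighted sum of squares. We then prove the oracle inequality and derive rates from it.

For $x\in H_1$, let $w_t(x)=t(I+tF^*F)^{-1}F^*Gx$. This is the minimiser of $t\|Gx-Fw\|^2+|w|^2$. The error of the filter on exact data $Gx$ is

$$T_tx=x-Xw_t(x).$$

**Lemma 2.1.** *Let $k\le D$, $t=k^q$ and $\omega_k(x)=k^{-r}\|P_kx\|_r+\|P_k^\perp x\|$, so that $\omega_k(x)\le2\|x\|$. Then*

$$\|P_k^\perp X\|\lesssim k^{-r},\qquad \|T_tx\|+k^p\|GT_tx\|+k^{-r}|w_t(x)|\lesssim\omega_k(x).$$

*Proof.* The first bound follows from (E1) for the coordinates $k<i\le d$ and from (E2) for those beyond $d$.

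Let $k'=\min\{k,d\}\ge k/K$. By (E1) there is $w$ with $P_dXw=P_{k'}x$ and $|w|\le K\|P_{k'}x\|_r\le Kk^r\omega_k(x)$. The vector

$$x-Xw=P_{k'}^\perp x-P_d^\perp Xw$$

lies in the range of $P_{k'}^\perp$. Its norm is $\lesssim\omega_k(x)$, by (E2) and the inequality $\|P_{k'}^\perp x\|\le k'^{-r}\|P_kx\|_r+\|P_k^\perp x\|$. By (2.1) and minimality,

$$t\|GT_tx\|^2+|w_t(x)|^2\le t\|G(x-Xw)\|^2+|w|^2\lesssim k^{2r}\omega_k(x)^2 .$$

This bounds $\|GT_tx\|$ and $|w_t(x)|$. Finally, (2.1) gives $\|T_tx\|\lesssim k^p\|GT_tx\|+\|P_k^\perp x\|+\|P_k^\perp Xw_t(x)\|\lesssim\omega_k(x)$. ∎

The operator $Qx=\sum_{i\le D}\langle Gx,u_i\rangle\phi_i$ is a projection, in general oblique, onto the range of $X$. Put

$$f_i=\langle G\theta^\dagger,u_i\rangle,\qquad\eta=(I-Q)\theta^\dagger .$$

Then $\langle Y,u_i\rangle=f_i+\delta\xi_i$ with independent standard normal $\xi_i$. Sums involving $a_i$, $f_i$ or $\xi_i$ run over $i\le D$ unless stated otherwise.

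**Proposition 2.1.** *We have $\mu_i\asymp i^{-q}$, $a_i\asymp i^{2p}$ and $\|G\eta\|\lesssim D^{-p}\|\eta\|$. For all $c\in\mathbb R^D$,*

$$\Big\|\sum_ic_i\phi_i-\theta^\dagger\Big\|^2\asymp\sum_ia_i(c_i-f_i)^2+\|\eta\|^2. \tag{2.2}$$

*Proof.* Append to $M_1$ a further $D-d$ rows forming an orthonormal basis of $\ker M_1$. The resulting $D\times D$ matrix $M$ has singular values in $[1/K,K]$. Let $L=\operatorname{diag}(1,\dots,D)$. For $a\in\{0,p\}$ we claim

$$\|Xw\|_{-a}^2\asymp\sum_{i\le d}i^{-2(r+a)}(Mw)_i^2+D^{-2(r+a)}|w|^2\asymp|L^{-r-a}Mw|^2. \tag{2.3}$$

The sum over $i\le d$ equals $\|P_dXw\|_{-a}^2$. The first equivalence therefore follows from (E2) in one direction and (E3) in the other. The second holds because $|w|\asymp|Mw|$ and $i\asymp D$ for $d<i\le D$.

With $a=p$, (2.3) says that $|(F^*F)^{1/2}w|\asymp|L^{-q/2}Mw|$. The min–max principle gives $\mu_i\asymp i^{-q}$. Now apply Lemma A.1 to $M$ and to $M^{-1}$ with exponent $2r/q$. Together with (2.3) for $a=0$, this yields

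$$|(F^*F)^{r/q}w|\asymp|L^{-r}Mw|\asymp\|Xw\| .$$

Taking $w=\sum_ic_i\mu_i^{-1/2}e_i$, we obtain

$$\Big\|\sum_ic_i\phi_i\Big\|^2\asymp\sum_i\mu_i^{-2p/q}c_i^2\asymp\sum_ii^{2p}c_i^2. \tag{2.4}$$

In particular $a_i\asymp i^{2p}$ and $\|Qx\|\lesssim D^p\|Gx\|$.

Next take $t=D^q$ in Lemma 2.1. Since $Qx=x-T_tx+QT_tx$, we get $\|Qx\|\lesssim\|x\|$. Hence $\|x\|^2\asymp\|Qx\|^2+\|(I-Q)x\|^2$, which with (2.4) proves (2.2).

Finally, $GQx$ is the orthogonal projection of $Gx$ onto the range of $F$. Therefore $\|G(I-Q)x\|\le\|GT_tx\|\lesssim D^{-p}\|x\|$. Apply this to $x=\eta$. ∎

Define

$$B_t=\sum_ia_i(1-h_i(t))^2f_i^2,\qquad V_t=\sum_ia_ih_i(t)^2,\qquad\mathcal R_t=B_t+\delta^2V_t+\|\eta\|^2 .$$

The function $B_t$ is nonincreasing, while $V_t$ and $S_t$ are increasing and $V_t\le S_t$. By (2.2),

$$\|T_t\theta^\dagger\|^2\asymp B_t+\|\eta\|^2. \tag{2.5}$$

**Lemma 2.2.** *Let $j(t)=\#\{i:t\mu_i\ge1\}$ and $\Gamma=\max_{0\le j\le D}\sum_{i\le j}a_i(\xi_i^2-2)$.*

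*(a) We have $A_{j(t)}\le2S_t$, $\ \sum_{i>j(t)}a_if_i^2\le4B_t$ and $S_t\lesssim(1+j(t))^{2p+1}\lesssim1+V_t$. For $t=k^q$ with $k\le D$, we have $V_t\asymp S_t\asymp k^{2p+1}$.*

*(b) We have $\mathbb E\Gamma\lesssim1$ and, simultaneously for all $t\ge0$,*

$$\|\widehat\theta_t-\theta^\dagger\|^2\lesssim B_t+\delta^2(S_t+\Gamma)+\|\eta\|^2. \tag{2.6}$$

*Proof.* (a) We have $h_i(t)\ge1/2$ exactly when $i\le j=j(t)$. This gives the first two claims and $j^{2p+1}\asymp A_j\le4V_t$. If $j<D$, then $t<1/\mu_{j+1}\lesssim(j+1)^q$, so

$$\sum_{i>j}a_ih_i(t)\le t\sum_{i>j}a_i\mu_i\lesssim(j+1)^q\sum_{i>j}i^{-2r}\lesssim(j+1)^{2p+1}.$$

For $t=k^q$ we have $j(t)\lesssim k$, and $h_i(t)\gtrsim1$ for $i\le k$.

(b) Let $Z_j=\sum_{i\le j}a_i(\xi_i^2-1)$ and $u=(4\max_{i\le j}a_i)^{-1}$. Since $\log\mathbb Ee^{x(\xi_i^2-1)}\le2x^2$ for $0\le x\le1/4$, we have $\log\mathbb Ee^{uZ_j}\le uA_j/2$. Hence $\mathbb P(Z_j>A_j)\le e^{-uA_j/2}\le e^{-cj}$, and

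$$\mathbb E\Gamma\le\sum_j\mathbb E(Z_j-A_j)_+\le\sum_j(\mathbb EZ_j^2)^{1/2}e^{-cj/2}\lesssim1 .$$

The numbers $h_i(t)^2$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives $\sum_ia_ih_i(t)^2\xi_i^2\le2V_t+\Gamma$. Now use (2.2) and $h_iy_i-f_i=\delta h_i\xi_i-(1-h_i)f_i$. ∎

The next lemma shows that choosing the time after seeing the noise gains at most a constant factor.

**Lemma 2.3.** $\ \mathbb E\inf_{t\ge0}\|\widehat\theta_t-\theta^\dagger\|^2\gtrsim\inf_{t\ge0}\mathcal R_t$.

*Proof.* If $f_1=\dots=f_D=0$, then $\mathcal R_0=\|\eta\|^2$ and (2.2) suffices. Otherwise there is $t_*$ with $B_{t_*}=\delta^2V_{t_*}=:b>0$.

Let $\chi_i$ be the indicator of $\{\xi_i\le-1\}$ if $f_i\ge0$, and of $\{\xi_i\ge1\}$ if $f_i<0$. For all $t$,

$$(h_i(t)y_i-f_i)^2\ge\chi_i\big\{(1-h_i(t))^2f_i^2+\delta^2h_i(t)^2\big\}.$$

Put $U=\sum_i\chi_ia_i(1-h_i(t_*))^2f_i^2$ and $U'=\delta^2\sum_i\chi_ia_ih_i(t_*)^2$. Then $\sum_ia_i(h_i(t)y_i-f_i)^2$ is at least $U$ for $t\le t_*$ and at least $U'$ for $t\ge t_*$.

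Both $U$ and $U'$ lie in $[0,b]$, so $\min\{U,U'\}\ge UU'/b$. Since $\mathbb E\chi_i\chi_l\ge\mathbb P(\xi_1\ge1)^2$ for all $i,l$, we have $\mathbb EUU'\gtrsim b^2$. By (2.2), the expected infimum is $\gtrsim b+\|\eta\|^2\ge\mathcal R_{t_*}/2$. ∎

**Theorem 2.1.** *For every regular ensemble, every $n\ge1$ and every $\theta^\dagger\in H_1$,*

$$\mathbb E\|\widehat\theta_{\widehat t}-\theta^\dagger\|^2\le\mathbb E\,\mathcal L(\theta^\dagger)\lesssim\inf_{t\ge0}\mathcal R_t+\frac1n\lesssim\mathbb E\inf_{t\ge0}\|\widehat\theta_t-\theta^\dagger\|^2+\frac1n .$$

*Proof.* By Lemma 2.3, it suffices to fix a deterministic $t$ and show $\mathbb E\mathcal L(\theta^\dagger)\lesssim\mathcal R_t+\delta^2$.

*Step 1: the noise estimate.* For $D<i\le2D$ we have $f_i=\langle G\eta,u_i\rangle$. Proposition 2.1 gives $\mathbb E\widehat\delta^2\le\delta^2+CD^{-2p-1}\|\eta\|^2$. As $S_t\le A_D\lesssim D^{2p+1}$, Lemma 2.2(a) yields

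$$\mathbb E(\delta^2+\widehat\delta^2)S_t\lesssim\delta^2S_t+\|\eta\|^2\lesssim\mathcal R_t+\delta^2. \tag{2.7}$$

By Lemma A.3, the event $\Omega=\{\widehat\delta^2\ge\delta^2/2\}$ satisfies $\mathbb P(\Omega^c)\le e^{-D/16}$.

*Step 2: the spread at $\widehat t$.* Suppose that $\Omega$ occurs and $\widehat t>t$. For each $t'\in[t,\widehat t)$, some $j$ violates (1.3), so

$$8\widehat\delta^2(A_j+S_{t'})<\sum_{i\le j}a_i(1-h_i(t'))^2y_i^2\le2B_t+2\delta^2(2A_j+\Gamma).$$

On $\Omega$ we have $8\widehat\delta^2A_j\ge4\delta^2A_j$, so the terms in $A_j$ can be dropped. Letting $t'\uparrow\widehat t$ gives $4\widehat\delta^2S_{\widehat t}\le B_t+\delta^2\Gamma$.

If $\widehat t\le t$, then $S_{\widehat t}\le S_t$. On $\Omega^c$ we use $(\delta^2+\widehat\delta^2)S_{\widehat t}\le2\delta^2A_D$ and $A_De^{-D/16}\lesssim1$. Combining the three cases with (2.7),

$$\mathbb E(\delta^2+\widehat\delta^2)S_{\widehat t}\lesssim\mathcal R_t+\delta^2. \tag{2.8}$$

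*Step 3: the bias at $\widehat t$.* If $\widehat t\ge t$, then $B_{\widehat t}\le B_t$. If $\widehat t<t$, split the sum $B_{\widehat t}$ at $j=j(t)$. For $i\le j$ use $f_i^2\le2y_i^2+2\delta^2\xi_i^2$ and (1.3). For $i>j$ use Lemma 2.2(a). This gives

$$B_{\widehat t}\le16\widehat\delta^2(A_j+S_t)+2\delta^2(2A_j+\Gamma)+4B_t .$$

Since $A_j\le2S_t$, (2.7) shows that $\mathbb EB_{\widehat t}\lesssim\mathcal R_t+\delta^2$. Together with (2.6) and (2.8), this proves the claim. ∎

To obtain rates, we compare the filter with Tikhonov regularisation based on the full covariance $C_0$. Let $\widetilde G=GC_0^{1/2}$, let $g_t$ minimise $t\|G\theta^\dagger-\widetilde Gg\|^2+\|g\|^2$ over $g\in H_1$, and put $b_t=\theta^\dagger-C_0^{1/2}g_t$. The normal equation is $g_t=t\widetilde G^*Gb_t$. The bound on $b_t$ below is classical [21, 18], and we include a short proof.

**Lemma 2.4.** *For every $t\ge0$,*

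$$T_t\theta^\dagger=b_t+T_t\zeta_t,\qquad\text{where }\ \zeta_t=t(C_0-\Sigma_0)G^*Gb_t. \tag{2.9}$$

*If $\theta^\dagger\in\mathcal S^s$ with $0<s\le\bar s$ and $t=k^q$, then $\|b_t\|\lesssim k^{-s}$ and $\|g_t\|\lesssim k^{(r-s)_+}$.*

*Proof.* The normal equation gives $\theta^\dagger=b_t+tC_0G^*Gb_t=(I+t\Sigma_0G^*G)b_t+\zeta_t$. Multiplying out shows that $T_t(I+t\Sigma_0G^*G)=I$, and (2.9) follows.

Let $g^0=C_0^{-1/2}P_k\theta^\dagger$ and $\theta'=P_k^\perp\theta^\dagger$. Then $\|\theta'\|\le k^{-s}$ and $\|G\theta'\|\lesssim k^{-s-p}$. By minimality, $\|g_t\|^2\le t\|G\theta'\|^2+\|g^0\|^2\lesssim k^{2(r-s)_+}$.

Suppose that $s\le2r+p$, and put $e=g_t-g^0$, so that $b_t=\theta'-C_0^{1/2}e$. We have $\|g^0\|_{r+p}\lesssim k^{2r+p-s}$ and $\|e\|_{-r-p}\asymp\|\widetilde Ge\|$. Pairing the normal equation with $e$ gives

$$\|e\|^2+t\|\widetilde Ge\|^2=t\langle G\theta',\widetilde Ge\rangle-\langle g^0,e\rangle\lesssim k^{2r+p-s}\|\widetilde Ge\| .$$

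Hence $\|\widetilde Ge\|\lesssim k^{-s-p}$ and $\|e\|\lesssim k^{r-s}$. By (2.1), $\|C_0^{1/2}e\|\lesssim k^p\|\widetilde Ge\|+k^{-r}\|e\|\lesssim k^{-s}$.

In a diagonal problem, $b_t$ has coordinates $\theta_i^\dagger/(1+t\lambda_i\|Gv_i\|^2)$. For $s\le q$ this gives $\|b_t\|^2\lesssim\sum_{i\ge1}\min\{1,(i/k)^{2q}\}(\theta_i^\dagger)^2\le k^{-2s}$. ∎

**Lemma 2.5.** *Let $s>0$, and let the ensemble be arbitrary, possibly random. Every estimator $\widehat\theta$ with values in the range of $X$ satisfies*

$$\sup_{\theta^\dagger\in\mathcal S^s}\mathbb E\|\widehat\theta-\theta^\dagger\|^2\gtrsim n^{-2s/(2s+2p+1)}+D^{-2s}.$$

*Proof.* Let $k=\lceil n^{1/(2s+2p+1)}\rceil$. The signals $(2k)^{-s}k^{-1/2}\sum_{k<i\le2k}\pm v_i$ lie in $\mathcal S^s$. Changing one sign gives a Kullback–Leibler divergence $\lesssim nk^{-2s-2p-1}\le1$. Lemma A.4 yields the lower bound $k^{-2s}$.

The range of $X$ has dimension $D$, so $\sum_{i\le2D}\operatorname{dist}(v_i,\operatorname{ran}X)^2\ge D$. Averaging over the signals $(2D)^{-s}v_i$ with $i\le2D$ gives the second term. ∎

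Below, $\inf_\tau$ runs over all measurable times that depend on $Y$ and the ensemble. These times may also use $n$ and $s$.

**Theorem 2.2.** *For the truncated ensemble, $0<s\le\bar s$ and all $n,D\ge1$,*

$$\sup_{\theta^\dagger\in\mathcal S^s}\mathbb E\,\mathcal L(\theta^\dagger)\asymp\inf_\tau\sup_{\theta^\dagger\in\mathcal S^s}\mathbb E\|\widehat\theta_\tau-\theta^\dagger\|^2\asymp n^{-2s/(2s+2p+1)}+D^{-2s}.$$

*In particular, any $D\gtrsim n^{1/(2p+1)}$ gives the minimax rate for all these $s$.*

*Proof.* Here $\Sigma_0=P_DC_0$, so $\zeta_t=P_D^\perp(\theta^\dagger-b_t)$. For $t=k^q$ with $k\le D$, Lemmas 2.1 and 2.4 and (2.5) give

$$B_{k^q}+\|\eta\|^2\lesssim k^{-2s}. \tag{2.10}$$

Thus $\mathcal R_{k^q}+1/n\lesssim k^{-2s}+k^{2p+1}/n$. Apply Theorem 2.1 with $k=\min\{D,\lceil n^{1/(2s+2p+1)}\rceil\}$. The lower bound is Lemma 2.5. ∎

**Remark 2.1.** By Markov's inequality, $\mathbb E\,\widehat\Pi(\|\theta-\theta^\dagger\|\ge M_n\epsilon_n)\le M_n^{-2}$ whenever $\epsilon_n^2\ge\mathbb E\mathcal L(\theta^\dagger)$. Each upper bound on $\mathbb E\mathcal L$ is therefore also a posterior contraction result.

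We now turn to the rule (1.2). For a diagonal problem and the truncated ensemble, $\widehat\theta_{t_{\rm dp}}$ is exactly the estimator of [28]. In part (a) we calibrate $\kappa$ as in [2], on which the proof in [28] relies.

**Theorem 2.3.** *Take the truncated ensemble with $D\asymp n^{1/(2p+1)}$, and let $n$ be large.*

*(a) If $|n\kappa-D|\le C_\kappa\sqrt D$, then for every $s>0$*

$$\sup_{\theta^\dagger\in\mathcal S^s}\mathbb E\|\widehat\theta_{t_{\rm dp}}-\theta^\dagger\|^2\asymp n^{-\min\{2s/(2s+2p+1),\,1/2\}} .$$

*(b) If $s>p+1/2$, then for every deterministic $\kappa>0$ the supremum is $\gtrsim(\sqrt D/n)^{s/(s+p)}$. This exceeds the minimax rate by a positive power of $n$.*

*Proof.* Write $\tau=t_{\rm dp}$ and $\rho_i=1-h_i(t)$, and put

$$W_t=\sum_i\rho_i^2f_i^2,\qquad U_t=\sum_i(1-\rho_i^2)\xi_i^2 .$$

At $t=k^q$ we have $\rho_i\asymp\min\{1,(i/k)^q\}$ and $\mathbb EU_t\le2\sum_ih_i(t)\lesssim k$.

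*Upper bound in (a).* The balls $\mathcal S^s$ are nested and the two exponents agree at $s=p+1/2$. So we may assume $s\le p+1/2<\bar s$. Let $m=\lceil n^{1/(2s+2p+1)}\rceil$ and $t_0=m^q$. Then $\sqrt D\lesssim m\le D$. By (2.10), $\sum_{i\ge k}f_i^2\lesssim k^{-2s-2p}$ for all $k\le D$. Since $s+p<q$, summing over dyadic blocks gives $W_{t_0}\lesssim m^{-2s-2p}\le\delta^2m$.

Expand the residual as

$$R_t=W_t+2\delta\sum_i\rho_i^2f_i\xi_i+\delta^2\sum_i\xi_i^2-\delta^2U_t .$$

In the cross term, use Young's inequality for $i\le m$. For $i>m$ use summation by parts, noting that $\rho_i^2\in[0,1]$ is nondecreasing in $i$. We obtain, for all $t$,

$$|R_t-\kappa-W_t+\delta^2U_t|\le\tfrac12W_t+\delta^2\Lambda, \tag{2.11}$$

where

$$\Lambda=2\sum_{i\le m}\xi_i^2+\frac2\delta\max_{j>m}\Big|\sum_{i\ge j}f_i\xi_i\Big|+\Big|\sum_i\xi_i^2-n\kappa\Big| .$$

By Doob's inequality, $\|\Lambda\|_{L^{2p+1}}\lesssim m+\sqrt m+\sqrt D\lesssim m$.

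If $\tau\le t_0$, then $S_\tau\lesssim m^{2p+1}$. Also $R_\tau\le\kappa$, so (2.11) gives $W_\tau\le2\delta^2(U_{t_0}+\Lambda)$. Hence

$$B_\tau\lesssim m^{2p}W_\tau+B_{t_0}\lesssim\delta^2m^{2p}(U_{t_0}+\Lambda)+m^{-2s}.$$

If $\tau>t_0$, then $B_\tau\le B_{t_0}$ and $R_\tau=\kappa$, so (2.11) gives $U_\tau\lesssim m+\Lambda$. Let $\Gamma'=\max_{0\le j\le D}\sum_{i\le j}(1/2-\xi_i^2)$. By Lemma A.3, $\mathbb E\Gamma'^{\,2p+1}\le\sum_jj^{2p+1}e^{-j/16}\lesssim1$. Moreover,

$$U_\tau\ge\tfrac34\sum_{i\le j(\tau)}\xi_i^2\ge\tfrac34\big(j(\tau)/2-\Gamma'\big).$$

Lemma 2.2(a) now gives $S_\tau\lesssim(m+\Lambda+\Gamma')^{2p+1}$.

Inserting both cases in (2.6) bounds the risk by a multiple of $m^{-2s}+\delta^2m^{2p+1}\asymp n^{-2s/(2s+2p+1)}$.

*Lower bound for small thresholds.* Suppose that $n\kappa\le D+C'\sqrt D$, and take $\theta^\dagger=0$. By the central limit theorem, $\sum_i\xi_i^2>D+(C'+1)\sqrt D$ with probability at least $3\pi_0$, for some constant $\pi_0>0$. Let $k=\lfloor\varepsilon\sqrt D\rfloor$. For small fixed $\varepsilon$, Markov's inequality gives $\mathbb P(U_{k^q}>\sqrt D)\le\pi_0$. For large $n$, Lemma A.3 gives $\mathbb P(\sum_{k/2<i\le k}\xi_i^2<k/4)\le\pi_0$.

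So with probability at least $\pi_0$ we have $R_{k^q}>\kappa$, hence $\tau\ge k^q$, and by (2.2)

$$\|\widehat\theta_\tau\|^2\gtrsim\delta^2\sum_{k/2<i\le k}a_i\xi_i^2\gtrsim\delta^2k^{2p+1}\asymp n^{-1/2}.$$

Together with Lemma 2.5, this completes (a).

*Lower bound for large thresholds.* Suppose that $n\kappa>D+\sqrt D$. Take $\theta^\dagger=k^{-s}v_k$, with $k\asymp(n/\sqrt D)^{1/(2s+2p)}$ so large that $n\|G\theta^\dagger\|^2\le\sqrt D/2$. Then $nR_0$ has mean at most $D+\sqrt D/2$ and variance at most $4D$. Cantelli's inequality gives $\mathbb P(\tau=0)\ge1/17$. On this event the loss is $k^{-2s}\asymp(\sqrt D/n)^{s/(s+p)}$.

This quantity has order $n^{-\gamma}$ with $\gamma=\frac{s(4p+1)}{(s+p)(4p+2)}$. For $s>p+1/2$ we have $\frac12<\gamma<\frac{2s}{2s+2p+1}$. The two lower bounds, with $C'=1$, therefore prove (b). ∎

**Remark 2.2.** In the range covered by [28], part (a) improves (1.4) by the factor $n^{-(2\alpha+1)/(2s+2p+1)}$ for the same estimator. Part (b) shows that the restriction $s\le p+1/2$ cannot be removed by retuning $\kappa$.

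## 3 Ensemble Kalman–Bucy inversion with sampled ensembles

Apply to the $J$ independent draws an orthogonal $J\times J$ matrix whose last row is constant. The first $D$ transformed vectors are again independent draws from $\mathcal N(0,C_0)$, and $\Sigma_0$ is the average of their tensor squares. We may therefore take

$$Xw=\sum_{i\ge1}\lambda_i^{1/2}\langle z_i,w\rangle v_i,\qquad z_i\sim\mathcal N(0,D^{-1}I_D)\ \text{independent}.$$

From now on, expectations include the draw of the ensemble.

**Proposition 3.1.** *Let $D\ge4$ and $d=\lfloor D/4\rfloor$. There is an event $\mathcal E$, determined by the ensemble, with $\mathbb P(\mathcal E^c)\le4e^{-D/32}$. On $\mathcal E$ the ensemble is regular, with a constant $K$ independent of $D$, and*

$$\|P_d^\perp Xw\|\gtrsim D^{-r}|w|\qquad\text{for all }w. \tag{3.1}$$

*Thus Theorem 2.1 holds conditionally on each ensemble in $\mathcal E$, for all $\theta^\dagger$ and $n$, with the same constant.*

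*Proof.* We split the Gaussian rows into blocks, as is usual in randomised low-rank approximation [10]. Let $N_1$ have rows $z_1,\dots,z_d$, and let $N_2$ have rows $z_{d+1},\dots,z_{d+4D}$. By Lemma A.2 with $u=\sqrt D/4$, the following hold outside an event of probability at most $4e^{-D/32}$:

* the singular values of $N_1$ lie in $[1/4,7/4]$;
* $|N_2w|\ge\frac34|w|$ for all $w$;
* $\|P_d^\perp X\|\le(D^{-1}\sum_{i>d}\lambda_i)^{1/2}+\frac54\sup_{i>d}\lambda_i^{1/2}\lesssim D^{-r}$.

The first gives (E1), because $i^r\lambda_i^{1/2}\asymp1$. The third is (E2). The rows of $N_2$ have indices of order $D$, so for every ensemble and $a\in\{0,p\}$,

$$\|P_d^\perp Xw\|_{-a}\gtrsim D^{-r-a}|N_2w| . \tag{3.2}$$

With the second property, this gives (E3) and (3.1). ∎

Sampling affects the bias through the term $\zeta_t$ in (2.9). The next lemma bounds this term from both sides.

**Lemma 3.1.** *For deterministic $t$ and all $k$,*

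$$\mathbb E\,\omega_k(\zeta_t)^2\lesssim\frac{k^{-2\alpha}\|g_t\|^2}{D},\qquad\mathbb P\Big(\|P_k^\perp\zeta_t\|^2\ge c\,\frac{k^{-2\alpha}\|g_t\|^2}{D}\Big)\ge\frac1{324}.$$

*Proof.* The vector $g=g_t$ does not depend on the ensemble. By the normal equation,

$$\langle\zeta_t,v_i\rangle=\lambda_i^{1/2}\Big(g_i-\Big\langle z_i,\sum_{l\ge1}g_lz_l\Big\rangle\Big).$$

The inner product on the right is an average of $D$ independent products of two Gaussian variables. Each product has mean $g_i$ and variance $\|g\|^2+g_i^2$. Hence $\mathbb E\langle\zeta_t,v_i\rangle^2\asymp i^{-2r}\|g\|^2/D$. Summing over $i$, and using $2r-1=2\alpha$, gives the first claim and $\mathbb E\|P_k^\perp\zeta_t\|^2\asymp k^{-2\alpha}\|g\|^2/D$.

Lemma A.3 and Minkowski's inequality give $\mathbb E\|P_k^\perp\zeta_t\|^4\le81(\mathbb E\|P_k^\perp\zeta_t\|^2)^2$. The Paley–Zygmund inequality at level $1/2$ gives the second claim. ∎

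**Theorem 3.1.** *For the sampled ensemble, $0<s\le\bar s$, $n\ge1$ and $D\ge80$,*

$$\sup_{\theta^\dagger\in\mathcal S^s}\mathbb E\,\mathcal L(\theta^\dagger)\asymp\inf_\tau\sup_{\theta^\dagger\in\mathcal S^s}\mathbb E\|\widehat\theta_\tau-\theta^\dagger\|^2\asymp\psi_1+\psi_2+\psi_3,$$

*where*

$$\psi_1=n^{-2s/(2s+2p+1)},\qquad\psi_2=D^{-2\min\{s,r\}},\qquad\psi_3=n^{-2\alpha/q}D^{-(2p+1)/q}.$$

*Proof.* Put $k_1=n^{1/(2s+2p+1)}\ge1$ and $k_2=(n/D)^{1/q}$. Then

$$\psi_1=k_1^{-2s}=k_1^{2p+1}/n,\qquad\psi_3=k_2^{-2\alpha}/D=k_2^{2p+1}/n .$$

*Step 1: upper bound on $\mathcal E$.* Let $t=k^q$ with $k\le D$. Lemmas 2.1, 2.4 and 3.1 give

$$\mathbb E\big[1_{\mathcal E}\|T_t\theta^\dagger\|^2\big]\lesssim k^{-2s}+\frac{k^{-2\alpha+2(r-s)_+}}D\lesssim k^{-2s}+\frac{k^{-2\alpha}}D . \tag{3.3}$$

For $s<r$, the last step uses $k^{1-2s}/D\le k^{-2s}$. By Theorem 2.1, (2.5) and Lemma 2.2(a),

$$\mathbb E[1_{\mathcal E}\mathcal L(\theta^\dagger)]\lesssim k^{-2s}+k^{-2\alpha}/D+k^{2p+1}/n .$$

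For $k=\min\{D,\lceil\max\{k_1,k_2\}\rceil\}$, this is $\lesssim\psi_1+\psi_2+\psi_3$.

*Step 2: upper bound on $\mathcal E^c$.* For any ensemble and any $t$, we have $\|\widehat\theta_t\|^2\le A_D\sum_{i\le D}y_i^2$ and $S_t\le A_D$. Hence $\mathbb E[\mathcal L(\theta^\dagger)\mid X]\lesssim1+DA_D$. By (3.2),

$$A_D\le\frac{\operatorname{tr}\Sigma_0}{\mu_D}\lesssim D^q\,\operatorname{tr}\Sigma_0\,\operatorname{tr}\big((N_2^TN_2)^{-1}\big).$$

Each diagonal entry of $(N_2^TN_2)^{-1}$ is the inverse squared distance of one column of $N_2$ from the span of the others. It therefore has the law of $D/\chi^2_{3D+1}$. These entries and $\operatorname{tr}\Sigma_0$ have fourth moments bounded uniformly in $D$, so $\|A_D\|_{L^2}\lesssim D^{q+1}$. By the Cauchy–Schwarz inequality,

$$\mathbb E[1_{\mathcal E^c}\mathcal L(\theta^\dagger)]\lesssim D^{q+2}e^{-D/64}\lesssim\psi_2 .$$

*Step 3: the lower bounds $\psi_1$ and $\psi_2$.* Lemma 2.5 gives $\psi_1+D^{-2s}$. For the rest of the proof take $\theta^\dagger=v_1\in\mathcal S^s$.

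Work on $\mathcal E$, which has probability at least $1/2$. If $|w|\le1/(2K)$, then $|\langle Xw,v_1\rangle|\le1/2$ by (E1). Otherwise $\|P_d^\perp Xw\|\gtrsim D^{-r}$ by (3.1). In both cases $\|Xw-v_1\|^2\gtrsim D^{-2r}$. This proves the lower bound $\psi_2$.

*Step 4: the lower bound $\psi_3$.* We will choose a large integer $K_1$ and then a large constant $K_2$. By Step 3 we may assume $\psi_3\ge K_2(\psi_1+\psi_2)$. This implies

$$K_2^{1/(2p+1)}k_1\le k_2\le K_2^{-1/(2\alpha)}D .$$

Put $k=\lceil k_2\rceil$, $t=k^q$ and $\ell=K_1k$. For large $K_2$ we have $\ell\le D$. By Lemma 2.4,

$$\|b_t\|^2\lesssim k^{-2s}\le\min\big\{\psi_3/K_2,\ K_2^{-2s/(2p+1)}\big\}. \tag{3.4}$$

In particular $\|C_0^{1/2}g_t\|\ge1-\|b_t\|\ge1/2$ for large $K_2$, so $\|g_t\|\gtrsim1$.

Also $D\ge K_2^{1/(2\alpha)}$, so we may assume $\mathbb P(\mathcal E^c)\le10^{-3}$. Apply the second claim of Lemma 3.1 at $\ell$, and the first claim at $k$ with Markov's inequality. With probability at least $10^{-3}$, the event $\mathcal E$ occurs and

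$$\|P_\ell^\perp\zeta_t\|\ge c\,\ell^{-\alpha}D^{-1/2}\|g_t\|,\qquad\omega_k(\zeta_t)\le Ck^{-\alpha}D^{-1/2}\|g_t\| .$$

Here $c$ and $C$ do not depend on $K_1$ or $K_2$. On this event, Lemma 2.1 gives

$$\|T_t\zeta_t\|\ge\|P_\ell^\perp\zeta_t\|-\|P_\ell^\perp X\|\,|w_t(\zeta_t)|\ge\ell^{-r}D^{-1/2}\|g_t\|\big(c\sqrt\ell-C'\sqrt k\big).$$

Fix $K_1\ge(2C'/c)^2$. Then $\|T_t\zeta_t\|^2\gtrsim k^{-2\alpha}/D\asymp\psi_3$, with a constant independent of $K_2$. For large $K_2$, (2.9) and (3.4) give $\|T_t\theta^\dagger\|^2\gtrsim\psi_3$.

By (2.5) and the monotonicity of the bias, $\mathcal R_{t'}\gtrsim\psi_3$ for $t'\le t$. For $t'\ge t$ we have $\mathcal R_{t'}\ge\delta^2V_t\asymp k^{2p+1}/n\asymp\psi_3$. Lemma 2.3, applied conditionally on the ensemble, now shows that $\mathbb E\inf_{t'}\|\widehat\theta_{t'}-v_1\|^2\gtrsim\psi_3$. This bounds the risk of every $\tau$ from below. ∎

**Corollary 3.1.** *Let $0<s\le\bar s$, and use a sampled ensemble of size $J=J(n)\ge81$. The following are equivalent:*

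1. *some data-driven time attains the rate $n^{-2s/(2s+2p+1)}$ over $\mathcal S^s$;*
2. *the time $\widehat t$ attains it;*
3. *$J\gtrsim n^{\max\{1,\,2(s-\alpha)\}/(2s+2p+1)}$.*

*Proof.* By Theorem 3.1, each of the first two statements is equivalent to $\psi_2+\psi_3\lesssim\psi_1$. The bound $\psi_2\lesssim\psi_1$ means $D\gtrsim k_1^{\max\{1,s/r\}}$. The bound $\psi_3\lesssim\psi_1$ means $k_2\lesssim k_1$, that is, $D\gtrsim k_1^{2(s-\alpha)}$. If $s\le r$, then $2(s-\alpha)\le1$. If $s>r$, then $2(s-\alpha)=1+2(s-r)\ge s/r$, because $r>1/2$. ∎

**Remark 3.1.** By Theorem 2.2, the truncated ensemble needs on the order of $k_1=n^{1/(2s+2p+1)}$ particles, which is the effective dimension. Independent draws are equally efficient exactly when $s\le\alpha+1/2$. For $s=\beta+\alpha+1/2\le\bar s$ with $\beta>0$, the required number rises to $k_1^{1+2\beta}$. Adding further particles never worsens the rate of $\widehat t$, and $J\asymp n$ serves all $s\le\bar s$.

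## 4 Algorithmic details

The rule needs the $J$ forward evaluations $G\Theta_0^{(j)}$ and one symmetric $J\times J$ eigenproblem. It does not use the adjoint or the singular system of $G$, nor the values of $p$, $\alpha$, $s$ or $n$.

**Algorithm 1.**

1. Centre the initial ensemble and form the matrix with entries $D^{-1}\langle G\Theta_0^{(j)},G\Theta_0^{(l)}\rangle$.
2. Compute its positive eigenvalues $\mu_i$ and orthonormal eigenvectors $(o_{ij})_{j\le J}$. Set $\phi_i=(D\mu_i)^{-1/2}\sum_jo_{ij}\Theta_0^{(j)}$, and compute $u_i$, $a_i$, $y_i$ and $\widehat\delta^2$.
3. Test (1.3) at the times $2^l/\mu_1$, $l=0,1,\dots$, and let $\tau$ be the first that passes. Each test takes $O(J)$ operations.
4. Return $\mathcal N(\widehat\theta_\tau,\widehat\delta^2\tau\Sigma_\tau)$, computed from Proposition 1.1.

All upper bounds for $\widehat t$ remain valid for $\tau$. Indeed $\widehat t\le\tau\le2\widehat t+1/\mu_1$, so $B_\tau\le B_{\widehat t}$. The function $S_t$ is increasing and concave with $S_0=0$, so $S_\tau\le2S_{\widehat t}+S_{1/\mu_1}\le2S_{\widehat t}+C$. The claim follows from (2.6), (2.8) and $\mathbb E\widehat\delta^2\lesssim\delta^2+\|\eta\|^2$.

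## 5 Conclusion

A residual test computed from the ensemble stops the EnKBF as well as an observer who knows the signal, up to a constant factor and a term of order $1/n$. This requires neither the noise level nor a common eigenbasis, and it holds for independent prior draws. The matching lower bounds separate the errors due to the noise, the dimension of the ensemble span, and the sampling of the covariance.

The constant in the oracle inequality has not been optimised. For $s>\bar s$ the inequality still holds, but we have not identified the resulting rate. We have proved contraction of the stopped posterior and make no claim about the coverage of its credible sets. The analysis concerns the exact flow (1.1) for linear problems with polynomial ill-posedness.

## A Appendix

The proofs rely on the following known results.

**Lemma A.1** (Heinz–Kato inequality [17]). *Let $A$ and $B$ be symmetric positive definite matrices. Suppose that $|Mw|\le c_0|w|$ and $|BMw|\le c_1|Aw|$ for all $w$. Then $|B^\nu Mw|\le c_0^{1-\nu}c_1^\nu|A^\nu w|$ for all $w$ and $0\le\nu\le1$.*

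**Lemma A.2** ([5, Theorem II.13]; [10, Propositions 10.1 and 10.3]). *Let $N$ be an $m\times l$ matrix of independent standard normal entries, and let $u>0$. If $m\ge l$, each of the events*

$$s_{\max}(N)>\sqrt m+\sqrt l+u,\qquad s_{\min}(N)<\sqrt m-\sqrt l-u$$

*has probability at most $e^{-u^2/2}$. For a deterministic matrix $S$, so does the event*

$$\|SN\|>\|S\|_{\rm HS}+\|S\|(\sqrt l+u).$$

By monotone convergence, the last bound extends to $m=\infty$ when $S$ is diagonal and Hilbert–Schmidt.

**Lemma A.3** ([19, Lemma 1]; [14, Theorem 5.10]). *A chi-squared variable with $j$ degrees of freedom is at most $j/2$ with probability at most $e^{-j/16}$. The same holds for a noncentral one, which is stochastically larger. A polynomial $Z$ of degree at most two in jointly Gaussian variables satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$.*

**Lemma A.4** (Assouad; [29, Theorem 2.12]). *Consider probability laws indexed by $\{-1,1\}^k$. Suppose that their Kullback–Leibler divergence is at most $c$ whenever the indices differ in one sign. Then every estimator of the index has maximal expected Hamming error at least $ke^{-c}/4$.*
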